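# A Short Proof of Local Computation in Covering Join Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginals of a factorized valuation can be computed by passing messages on a join tree. Schneuwly, Pouly and Kohlas showed that it suffices for the node labels to cover the domains of the factors: no factor has to be extended by neutral elements. We give a short, self-contained proof of their result under the same axioms. It treats the collect algorithm and the Shenoy-Shafer architecture in any valuation algebra, and the Lauritzen-Spiegelhalter and HUGIN architectures in separative ones. In the separative case the factors may be quotients with only partially defined marginals, provided that their product lies in the original algebra and that the collect messages exist. The proof never computes the domain of an intermediate result. Both architectures with division follow from one identity, without any appeal to the Shenoy-Shafer architecture.

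## 1 Introduction

Valuation algebras (Shenoy & Shafer, 1990; Kohlas, 2003) are a common setting for inference with probabilities, belief functions, relations and other forms of information. In the classical theory of local computation, each node of a join tree carries a valuation whose domain is the whole label of the node. The main result of (Schneuwly et al., 2004), cited below as SPK, removes this requirement. It makes two assertions about any covering join tree.

1. In every valuation algebra, the collect algorithm computes the marginal on the root label, and the Shenoy-Shafer architecture computes the marginals on all labels (SPK, Theorems 2 and 4).
2. In a separative valuation algebra, the Lauritzen-Spiegelhalter and HUGIN architectures compute the marginals on all labels. The factors may be quotients, as long as their product belongs to the algebra and the collect algorithm can be executed (SPK, Theorems 5 to 8).

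We prove both assertions in full, as Theorems 1 to 4. Later accounts of the subject are (Pouly, 2008; Pouly & Kohlas, 2011; Pouly et al., 2011). Roca-Lacostena et al. (2015) simplify the first assertion by assuming a minimally labeled tree, and refer to Pouly and Kohlas for the proofs. Our detailed comparisons are with SPK.

The proof in SPK meets two difficulties. The first is that domains grow while messages are passed. They are therefore followed step by step, and a separate argument shows that the root is eventually filled. In section 2 we restate the axioms for an operation, called focusing, whose target may be any set of variables. After that only upper bounds on domains are needed, and the labels provide them. Section 3 constructs the quotients as fractions and extends focusing to them, and section 4 recalls join trees.

The second difficulty is that a quotient need not have all its marginals. SPK derive the Lauritzen-Spiegelhalter architecture from the Shenoy-Shafer architecture, so they need the outward messages of the latter to exist. They secure this by changing the factorization and moving the root through the tree (SPK, Lemmas 17 to 19). HUGIN is then handled on a subdivided tree. Section 5 needs none of these constructions. Two consecutive stages of the collect algorithm are marginals of the whole product, and they differ by a factor belonging to a single node. Focusing this relation on that node yields the outward step of both architectures. The only new marginals that occur are marginals of the whole product, and these always exist.

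Several ingredients are due to others.

- Lemma 5 adapts the deletion of leaves in (Shenoy & Shafer, 1988, Proposition 3.1), which is stated there for filled nodes. The corresponding step in SPK is their Lemma 15.
- Targets outside the domain already appear informally in the message rule of Shenoy and Shafer. Our rules for focusing are modeled on domain-free algebras (Shafer, 1991; Kohlas, 2003). The adjoined identity comes from SPK.
- The quotients go back to (Hewitt & Zuckerman, 1956), and their use in local computation to (Lauritzen & Jensen, 1997). Section 3 condenses the treatment in (Kohlas, 2003; Kohlas, 2016) and SPK.
- Lemma 6 uses the idea of a continuer (Shafer, 1996; Kohlas & Shenoy, 2000).

The contribution of this paper is to arrange these ideas so that neither unfilled nodes nor partial marginals require a separate argument on the tree. No result of the cited works is used without proof.

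## 2 Valuation Algebras

### 2.1 A Formal Definition

Let $D$ be the powerset of a finite set of variables. We consider a set $\Phi$ of valuations, each with a domain $d(\phi)\in D$. Any two valuations have a combination $\phi\otimes\psi\in\Phi$, which we write as $\phi\psi$. A valuation has a marginal $\phi^{\downarrow x}\in\Phi$ for every $x\subseteq d(\phi)$.

**Definition 1** The system $(\Phi,D)$ is a *valuation algebra* if the following axioms hold.

- **(A1)** Combination is associative and commutative.
- **(A2)** $d(\phi\psi)=d(\phi)\cup d(\psi)$.
- **(A3)** $d(\phi^{\downarrow x})=x$.
- **(A4)** $(\phi^{\downarrow y})^{\downarrow x}=\phi^{\downarrow x}$ for $x\subseteq y\subseteq d(\phi)$.
- **(A5)** $(\phi\psi)^{\downarrow z}=\phi\,\psi^{\downarrow z\cap d(\psi)}$ for $d(\phi)\subseteq z\subseteq d(\phi)\cup d(\psi)$.
- **(A6)** $\phi^{\downarrow d(\phi)}=\phi$.

These are the axioms of SPK. We may assume that $\Phi$ has an identity $e$ with empty domain, which serves as the empty product. If there is none, adjoin one and put $e^{\downarrow\emptyset}=e$. Only (A5) needs a check. It is trivial for $\phi=e$, and for $\psi=e$ it reduces to (A6).

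### 2.2 Focusing

For a valuation $\eta$ and an *arbitrary* set $z\in D$, define the *focus* of $\eta$ on $z$ by

$$\eta|_z=\eta^{\downarrow d(\eta)\cap z}. \tag{2.1}$$

Focusing binds more tightly than combination, so $\xi\,\eta|_z$ means $\xi(\eta|_z)$.

**Lemma 1** *For all $\xi,\eta\in\Phi$ and $y,z\in D$:*

- **(F1)** *The focus $\eta|_z$ has domain $d(\eta)\cap z$ and depends on $z$ only through this set. It equals $\eta$ if $d(\eta)\subseteq z$.*
- **(F2)** $(\eta|_y)|_z=\eta|_{y\cap z}$.
- **(F3)** *If $d(\xi)\subseteq z$, then $(\xi\eta)|_z=\xi\,\eta|_z$.*

*Proof.* (F1) follows from (2.1), (A3) and (A6). By (A3) and (A4), both sides of (F2) are the marginal of $\eta$ on $d(\eta)\cap y\cap z$. For (F3), apply (A5) to the set $z\cap d(\xi\eta)$, which contains $d(\xi)$ and meets $d(\eta)$ in $z\cap d(\eta)$. ∎

## 3 Valuation Algebras with Division

This section supplies the quotients. It is not needed for the collect algorithm or the Shenoy-Shafer architecture when the factors lie in $\Phi$.

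### 3.1 Separative Valuation Algebras

**Definition 2** A valuation algebra is *separative* if it has an equivalence relation $\equiv$ with the following properties.

- **(S1)** It is a congruence: $\alpha\equiv\alpha'$ implies $d(\alpha)=d(\alpha')$, $\alpha\beta\equiv\alpha'\beta$ and $\alpha|_z\equiv\alpha'|_z$ for all $\beta$ and $z$.
- **(S2)** $\alpha\,\alpha|_z\equiv\alpha$ for all $\alpha$ and $z$.
- **(S3)** If $\alpha\equiv\beta\equiv\beta'$ and $\alpha\beta=\alpha\beta'$, then $\beta=\beta'$.

This is Definition 3 of SPK in the notation (2.1). If $e$ has to be adjoined, giving it a class of its own preserves the three properties.

Taking $z=d(\alpha)$ in (S2) gives $\alpha^2\equiv\alpha$. The classes therefore form a semilattice whose join is induced by combination. We write $\beta\preceq\alpha$ for its order, that is, for $\alpha\beta\equiv\alpha$. This relation implies $d(\beta)\subseteq d(\alpha)$. It also permits cancellation:

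$$\beta\preceq\alpha,\quad \alpha\equiv\alpha',\quad \alpha\beta=\alpha'\beta\quad\Longrightarrow\quad\alpha=\alpha'. \tag{3.1}$$

Indeed, $(\alpha\beta)\alpha=(\alpha\beta)\alpha'$ and $\alpha\beta\equiv\alpha\equiv\alpha'$, so (S3) applies.

Let $\Phi^*$ be the set of *fractions* $\alpha/\beta$ with $\alpha,\beta\in\Phi$ and $\beta\preceq\alpha$, subject to the identification

$$\frac{\alpha}{\beta}=\frac{\alpha'}{\beta'}\quad\Longleftrightarrow\quad\alpha\equiv\alpha'\ \text{ and }\ \alpha\beta'=\alpha'\beta. \tag{3.2}$$

Fractions are combined by multiplying numerators and denominators, and $d(\alpha/\beta)=d(\alpha)$.

**Lemma 2** *$\Phi^*$ satisfies (A1) and (A2), contains $\Phi$ through $\alpha\mapsto\alpha/e$, and has identity $e$. The fractions with numerator in the class of $\alpha$ form a group, with unit $\alpha/\alpha$ and inverses $(\alpha/\beta)^{-1}=(\alpha\beta)/\alpha^2$.*

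*Proof.* The relation (3.2) is reflexive and symmetric. If it relates $\alpha/\beta$ to $\alpha'/\beta'$, and the latter to $\alpha''/\beta''$, then

$$(\alpha\beta'')\beta'=\alpha'\beta\beta''=(\alpha''\beta)\beta'.$$

Since $\alpha\beta''\equiv\alpha\equiv\alpha''\beta$ and $\beta'\preceq\alpha$, we may cancel $\beta'$ by (3.1). So the relation is transitive. By (S1) it respects products and domains, and (A1) and (A2) are inherited. The map $\alpha\mapsto\alpha/e$ is injective and preserves products and domains, and $e/e$ is an identity. Finally, (3.2) gives

$$\frac{\alpha}{\beta}\cdot\frac{\delta}{\delta}=\frac{\alpha}{\beta}\quad\text{for }\delta\preceq\alpha,\qquad\qquad\frac{\alpha}{\beta}\cdot\frac{\alpha\beta}{\alpha^2}=\frac{\alpha}{\alpha}. \tag{3.3}$$

As each class is closed under combination, this proves the statement about groups. ∎

Every fraction $\alpha/\beta=\alpha^2/(\alpha\beta)$ can be written with both entries in one class. Hence $\Phi^*$ is exactly the union of the groups of quotients of the classes, as used in SPK, and $\alpha/\beta=\alpha\beta^{-1}$. Allowing denominators from smaller classes only makes the calculations shorter.

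### 3.2 Partial Marginalization

For $\eta\in\Phi^*$ we say that $\eta|_z$ *exists* if $\eta$ can be written as $\alpha/\beta$ with $d(\beta)\subseteq z$. In that case we put

$$\eta|_z=\frac{\alpha|_z}{\beta}. \tag{3.4}$$

Because $d(\beta)\subseteq d(\alpha)$, the condition is equivalent to $d(\beta)\subseteq d(\eta)\cap z$. Thus (3.4) is the partial marginal $\eta^{\downarrow d(\eta)\cap z}$ of SPK, with the same condition for existence.

**Lemma 3** *The operation (3.4) is well defined and extends focusing on $\Phi$. It satisfies (F1) where it exists, and its existence depends on $z$ only through $d(\eta)\cap z$. If $\mu=\eta|_z$ exists, then:*

- **(F3)** *For every $\xi\in\Phi^*$ with $d(\xi)\subseteq z$, the focus $(\xi\eta)|_z$ exists and equals $\xi\mu$.*
- **(F4)** $\eta\,\mu^{-1}\mu=\eta$.

*Proof.* Let $\eta=\alpha/\beta$ with $d(\beta)\subseteq z$. By Lemma 1 and (S1), we have $\beta\,\alpha|_z=(\beta\alpha)|_z\equiv\alpha|_z$, so (3.4) is a fraction. Let $\alpha'/\beta'$ be a second such representation. Then $\alpha|_z\equiv\alpha'|_z$, and focusing $\beta'\alpha=\beta\alpha'$ on $z$ gives $\beta'\,\alpha|_z=\beta\,\alpha'|_z$. The two results therefore agree. The choice $\beta=e$ recovers focusing on $\Phi$. Rule (F1) is inherited from the numerator, and the claim about existence was noted above.

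For (F3), write $\xi=\gamma/\delta$. Then $d(\delta)\subseteq d(\gamma)\subseteq z$, so $d(\delta\beta)\subseteq z$ and

$$(\xi\eta)|_z=\frac{(\gamma\alpha)|_z}{\delta\beta}=\frac{\gamma\,\alpha|_z}{\delta\beta}=\xi\mu.$$

For (F4), the product $\mu^{-1}\mu$ is the unit $(\alpha|_z)/(\alpha|_z)$. Since $\alpha|_z\preceq\alpha$ by (S2), the first equation of (3.3) applies. ∎

No transitivity law for $\Phi^*$ is required, because (F2) will be applied only to elements of $\Phi$.

## 4 Join Trees & Factorizations

**Definition 3** A *join tree* is a finite tree with labels $\lambda(i)\in D$ such that $\lambda(i)\cap\lambda(j)\subseteq\lambda(k)$ whenever $k$ is on the path from $i$ to $j$. It is a *covering join tree* for $\phi=\phi_1\cdots\phi_n$ if each $d(\phi_l)$ is contained in some label.

Assign each factor to one node that covers it. Let $\psi_i$ be the product of the factors assigned to node $i$, which is $e$ if there are none. With $m$ nodes,

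$$\phi=\psi_1\cdots\psi_m,\qquad d(\psi_i)\subseteq\lambda(i). \tag{4.1}$$

Choose a root. As in SPK, the *child* $ch(i)$ of any other node $i$ is its neighbor in the direction of the root, and $pa(i)$ is the set of nodes with child $i$. Number the nodes so that $ch(i)>i$; the root is then $m$. Put

$$u_i=\lambda(i)\cup\dots\cup\lambda(m),\qquad \sigma(i)=\lambda(i)\cap\lambda(ch(i))\quad(i<m).$$

The join tree property will be used only through the following standard fact.

**Lemma 4** *For $i<m$ we have $\lambda(i)\cap u_{i+1}=\sigma(i)$.*

*Proof.* Remove the edge between $i$ and $ch(i)$. The nodes on the side of $i$ have numbers at most $i$. For $j>i$, the path from $i$ to $j$ therefore contains $ch(i)$, and so $\lambda(i)\cap\lambda(j)\subseteq\sigma(i)$. The reverse inclusion holds because $ch(i)>i$. ∎

## 5 Local Computation

Fix a covering join tree and a factorization (4.1). We treat two cases together.

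- **(I)** $\Phi$ is any valuation algebra, and the factors lie in $\Phi$.
- **(II)** $\Phi$ is separative, the factors lie in $\Phi^*$, and their product $\phi$ lies in $\Phi$.

In both cases every $\phi|_z$ exists and belongs to $\Phi$. The task is to compute $\phi|_{\lambda(i)}$. SPK require each variable in a label to occur in some factor. Under that convention $\lambda(i)\subseteq d(\phi)$, and hence

$$\phi|_{\lambda(i)}=\phi^{\downarrow\lambda(i)},\qquad \phi|_{\sigma(i)}=\phi^{\downarrow\sigma(i)}.$$

Our proofs do not need the convention. By (F2), any query $x\subseteq\lambda(i)\cap d(\phi)$ is answered by focusing $\phi|_{\lambda(i)}$ on $x$.

### 5.1 Collect Algorithm

Node $i$ starts with the content $\psi_i$. For $i=1,\dots,m-1$, step $i$ consists of two actions.

- **R1:** Node $i$ focuses its content on $\lambda(ch(i))$ and sends the result to $ch(i)$.
- **R2:** Node $ch(i)$ multiplies its content by this message.

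Write $\theta_i$ for the content of node $i$ after the steps preceding $i$, and $\mu_i$ for its message. Then

$$\theta_i=\psi_i\prod_{j\in pa(i)}\mu_j,\qquad \mu_i=\theta_i|_{\lambda(ch(i))}\quad(i<m). \tag{5.1}$$

In view of (2.1), these are the messages (6.1) of SPK. By (A2) and (F1), the domain of a content always lies within the label of its node. We call the algorithm *executable* if all $\mu_i$ exist. This is automatic when the factors lie in $\Phi$.

**Theorem 1** *In case (I), and in case (II) if the collect algorithm is executable, the root ends with $\theta_m=\phi|_{\lambda(m)}$.*

The theorem is the case $i=m$ of the following lemma.

**Lemma 5** *Suppose that the collect algorithm is executable. Let $\rho_i$ be the product of the contents of the nodes $i+1,\dots,m$ just before step $i$, with $\rho_m=e$. Then*

$$\phi|_{u_i}=\theta_i\rho_i\quad(i\le m),\qquad\qquad \phi|_{u_{i+1}}=\mu_i\rho_i\quad(i<m). \tag{5.2}$$

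*Proof.* For $i=1$ the first equation is (4.1), since $d(\phi)\subseteq u_1$. Assume it for some $i<m$. As $d(\theta_i)\subseteq\lambda(i)$, Lemma 4 shows that $u_{i+1}$ and $\lambda(ch(i))$ meet $d(\theta_i)$ in the same set. So $\theta_i|_{u_{i+1}}$ exists and equals $\mu_i$. Since $d(\rho_i)\subseteq u_{i+1}$, rules (F2) and (F3) give

$$\phi|_{u_{i+1}}=(\phi|_{u_i})|_{u_{i+1}}=(\theta_i\rho_i)|_{u_{i+1}}=\mu_i\rho_i.$$

Step $i$ multiplies the content of one of the nodes $i+1,\dots,m$ by $\mu_i$. Hence $\mu_i\rho_i=\theta_{i+1}\rho_{i+1}$, which completes the induction. ∎

### 5.2 Shenoy-Shafer Architecture

In this architecture (Shenoy & Shafer, 1990) every edge carries a message in each direction. With $ne(i)$ denoting the neighbors of $i$, the message from $i$ to $j\in ne(i)$ is

$$\mu_{i\to j}=\Big(\psi_i\prod_{l\in ne(i)\setminus\{j\}}\mu_{l\to i}\Big)\Big|_{\lambda(j)}. \tag{5.3}$$

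It is sent once the messages on the right are available. This is the rule (6.14) of SPK.

**Theorem 2** *Let $k$ be any node. In case (I), and in case (II) if all messages directed towards $k$ exist,*

$$\psi_k\prod_{j\in ne(k)}\mu_{j\to k}=\phi|_{\lambda(k)}.$$

*Proof.* Take $k$ as the root. For the messages directed towards $k$, the recursion (5.3) coincides with (5.1). The left side is thus the final content of the root, and Theorem 1 applies. ∎

### 5.3 Lauritzen-Spiegelhalter Architecture

We now assume case (II). The architecture of (Lauritzen & Spiegelhalter, 1988) has two phases.

- **Inward:** Run the collect algorithm. After sending $\mu_i$, node $i$ replaces its content by $\theta_i\mu_i^{-1}$.
- **Outward:** For $i=m-1,\dots,1$, node $ch(i)$ sends the focus of its content on $\lambda(i)$ to node $i$, which multiplies its content by this message.

The divisions do not alter the inward messages, since a node takes no further part in that phase once it has sent.

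**Theorem 3** *In case (II), suppose that the collect algorithm is executable. Then all messages of the Lauritzen-Spiegelhalter architecture exist, and each node $i$ ends with $\phi|_{\lambda(i)}$.*

The outward step rests on the following identity, which is valid in both cases (I) and (II).

**Lemma 6** *Suppose that the collect algorithm is executable, and let $i<m$. If $d(\kappa)\subseteq\lambda(i)$ and $\kappa\mu_i=\theta_i$, then*

$$\phi|_{\lambda(i)}=\kappa\,\phi|_{\sigma(i)}.$$

*Proof.* The two equations (5.2) give $\phi|_{u_i}=\kappa\mu_i\rho_i=\kappa\,\phi|_{u_{i+1}}$. Focus this equation on $\lambda(i)\subseteq u_i$. Rule (F3) applies because $\phi|_{u_{i+1}}$ lies in $\Phi$. With (F2) and Lemma 4 we obtain

$$\phi|_{\lambda(i)}=\kappa\,\phi|_{u_{i+1}\cap\lambda(i)}=\kappa\,\phi|_{\sigma(i)}.\qquad ∎$$

*Proof of Theorem 3.* The element $\kappa=\theta_i\mu_i^{-1}$ has domain $d(\theta_i)\subseteq\lambda(i)$, and $\kappa\mu_i=\theta_i$ by (F4). So Lemma 6 yields

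$$\phi|_{\lambda(i)}=\theta_i\;\mu_i^{-1}\;\phi|_{\sigma(i)}. \tag{5.4}$$

We use downward induction on $i$. The root holds $\phi|_{\lambda(m)}$ by Theorem 1. Suppose that $ch(i)$ holds $\phi|_{\lambda(ch(i))}$. This valuation lies in $\Phi$, so its message to $i$ exists, and by (F2) it equals $\phi|_{\sigma(i)}$. By (5.4), node $i$ then obtains $\phi|_{\lambda(i)}$. ∎

### 5.4 HUGIN Architecture

The HUGIN architecture (Jensen et al., 1990) divides on the edges. The edge between $i$ and $ch(i)$ has a store, called its *separator*.

- **Inward:** Run the collect algorithm and keep each $\mu_i$ in its separator.
- **Outward:** For $i=m-1,\dots,1$, node $ch(i)$ sends the focus $\nu_i$ of its content on $\lambda(i)$. The separator passes on $\mu_i^{-1}\nu_i$ and stores $\nu_i$. Node $i$ multiplies its content by the valuation passed on.

**Theorem 4** *In case (II), suppose that the collect algorithm is executable. Then all messages of the HUGIN architecture exist. Each node $i$ ends with $\phi|_{\lambda(i)}$, and for $i<m$ the separator between $i$ and $ch(i)$ ends with $\phi|_{\sigma(i)}$.*

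*Proof.* The root holds $\phi|_{\lambda(m)}$ by Theorem 1. If $ch(i)$ holds $\phi|_{\lambda(ch(i))}$, then $\nu_i$ exists and equals $\phi|_{\sigma(i)}$, as before. Node $i$ obtains $\theta_i\,(\mu_i^{-1}\phi|_{\sigma(i)})$, which is $\phi|_{\lambda(i)}$ by (5.4). Downward induction finishes the proof. ∎

Theorems 3 and 4 give Theorems 6 and 8 of SPK. They also give their Theorems 5 and 7, which assume that all Shenoy-Shafer messages exist, because the collect messages are among those.

### 5.5 The Idempotent Case

Suppose that case (I) holds and that $\eta\,\eta|_z=\eta$ for all $\eta$ and $z$. Then $\theta_i\mu_i=\theta_i$, so Lemma 6 applies with $\kappa=\theta_i$ and gives

$$\phi|_{\lambda(i)}=\theta_i\,\phi|_{\sigma(i)}.$$

By the same downward induction, the two phases of subsection 5.3 compute every $\phi|_{\lambda(i)}$ with the divisions left out. This argument does not use section 3.

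## 6 Conclusion

Once the axioms are expressed through focusing, the classical deletion of leaves works on covering join trees as it stands. It produces the two equations (5.2). The first of them proves the collect algorithm correct, and a change of root gives the Shenoy-Shafer architecture.

In the separative case, when the product lies in $\Phi$ and the collect messages exist, comparing the two equations gives (5.4). The Lauritzen-Spiegelhalter and HUGIN architectures are the two ways of bracketing its right side:

$$(\theta_i\mu_i^{-1})\,\phi|_{\sigma(i)}=\phi|_{\lambda(i)}=\theta_i\,(\mu_i^{-1}\phi|_{\sigma(i)}).$$

## References

Hewitt, E., & Zuckerman, H. S. 1956. The $l_1$-algebra of a commutative semigroup. *Transactions of the American Mathematical Society*, 83, 70–97.

Jensen, F. V., Lauritzen, S. L., & Olesen, K. G. 1990. Bayesian updating in causal probabilistic networks by local computations. *Computational Statistics Quarterly*, 4, 269–282.

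Kohlas, J. 2003. *Information Algebras: Generic Structures for Inference*. Springer.

Kohlas, J. 2016. Inverses, conditionals and compositional operators in separative valuation algebras. arXiv:1612.02587.

Kohlas, J., & Shenoy, P. P. 2000. Computation in valuation algebras. In *Handbook of Defeasible Reasoning and Uncertainty Management Systems*, vol. 5. Kluwer.

Lauritzen, S. L., & Jensen, F. V. 1997. Local computation with valuations from a commutative semigroup. *Annals of Mathematics and Artificial Intelligence*, 21, 51–69.

Lauritzen, S. L., & Spiegelhalter, D. J. 1988. Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society B*, 50, 157–224.

Pouly, M. 2008. *A Generic Framework for Local Computation*. Ph.D. thesis, University of Fribourg.

Pouly, M., & Kohlas, J. 2011. *Generic Inference: A Unifying Theory for Automated Reasoning*. Wiley.

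Pouly, M., Schneuwly, C., & Kohlas, J. 2011. *Generic Local Computation*. Technical report, University of Luxembourg.

Roca-Lacostena, J., Cerquides, J., & Pouly, M. 2015. Sufficient and necessary conditions for dynamic programming in valuation-based systems. arXiv:1508.03523.

Schneuwly, C., Pouly, M., & Kohlas, J. 2004. *Local Computation in Covering Join Trees*. Technical report, Department of Informatics, University of Fribourg.

Shafer, G. 1991. *An Axiomatic Study of Computation in Hypertrees*. Working Paper 232, School of Business, University of Kansas.

Shafer, G. 1996. *Probabilistic Expert Systems*. SIAM.

Shenoy, P. P., & Shafer, G. 1988. An axiomatic framework for Bayesian and belief-function propagation. In *Proceedings of the Fourth Workshop on Uncertainty in Artificial Intelligence*. arXiv:1304.2374.

Shenoy, P. P., & Shafer, G. 1990. Axioms for probability and belief-function propagation. In *Uncertainty in Artificial Intelligence 4*, 169–198. North-Holland.
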